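\documentclass[review]{elsarticle}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{corl}{Corollary}[section]

\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\begin{frontmatter}

\title{Stability analysis for neutrally stable time-changed systems: the critical integrability exponent of Lipschitz perturbations with zero average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the system $\dd X=AX\,\dd t+f(E_t,X)\,\dd E_t$, where $E_t$ is an inverse $\beta$-stable subordinator and $A$ is neutrally stable with frequencies $\omega=(\omega_1,\dots,\omega_n)$, $n\ge1$. The map $f(s,\cdot)$ vanishes at the origin, has Lipschitz constant $g(s)$, and has zero average over the undamped motion. On the ordinary clock, no condition $g\in L^q$ with $q>1$ guarantees stability. On the clock $E_t$, for $1<q<2$, all such perturbations with $g\in L^q$ preserve stability if and only if $|k|\,|k\cdot\omega|^{\beta(q-1)}$ is bounded away from zero over the integer vectors $k$ with $k\cdot\omega\neq0$. For $q>2$, some such perturbation always destroys stability. The critical exponent is therefore $1+\min\{1,1/(\beta\tau_0)\}$, where $\tau_0$ is the Diophantine exponent of $\omega$. One borderline case at $q=2$ is left open. For linear oscillators perturbed by a potential force and a scalar friction with square integrable Lipschitz constants, no arithmetic condition is needed, and the amplitude is determined up to a random factor that stays bounded above and below.
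\end{abstract}

\end{frontmatter}

\section{Introduction}

Whether a decaying perturbation can destabilize a linear system is a basic question in mechanics and control, see \cite{Bellman}. When the perturbation acts only during random periods of activity, it can be modelled with the time-changed calculus of \cite{Kobayashi}. Let $U$ be a stable subordinator of index $\beta\in(0,1)$, normalized by $\EE e^{-\xi U(s)}=e^{-s\xi^\beta}$, and let $E_t=\inf\{s>0:U(s)>t\}$. Wu \cite{Wu1} considered
\begin{equation}\label{sys}
\dd X(t)=AX(t)\,\dd t+f(E_t,X(t))\,\dd E_t,\qquad X(0)=x_0\in\mathbb{R}^d,
\end{equation}
and proved sample-path and moment exponential stability when all eigenvalues of $A$ have negative real part and $|f(s,x)|\le g(s)|x|$ with $g\in L^1(0,\infty)$. Lyapunov criteria for more general time-changed equations followed in \cite{Wu2,NaneNi1,NaneNi2}. They impose separate pointwise inequalities on the $\dd t$ part and the $\dd E_t$ part of the differential of a Lyapunov function.

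Integrability of $g$ matters most when $A$ has no decay to spare. Suppose that $A$ is only neutrally stable, meaning $\sup_{t\ge0}\|e^{At}\|<\infty$. Gronwall's inequality still gives stability for $g\in L^1$. To go further, terms such as $g(s)x$ must be excluded, so suppose that $f(s,\cdot)$ averages to zero over the undamped motion. On the ordinary clock $E_t=t$ this is of no help, because of resonance: the equation
\[
\dot z=iz+(1+t)^{-1}e^{2it}\bar z
\]
has the solution $(1+t)e^{it}$, although its coefficient lies in every $L^q$ with $q>1$. In Eq.~\eqref{sys}, however, the perturbation reads the clock $E_t$ while the oscillation follows $t$. \emph{By how much does this mismatch relax the condition $g\in L^1$?}

Assume that $A$ has nonzero imaginary eigenvalues $\pm i\omega_1,\dots,\pm i\omega_n$ with $n\ge1$, that $f(s,0)=0$, and that $g(s)$ is a global Lipschitz constant of $f(s,\cdot)$. The answer is governed by the condition
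\begin{equation}\tag{$D_q$}
\inf\big\{\,|k|\,|k\cdot\omega|^{\beta(q-1)}:\ k\in\mathbb{Z}^n,\ k\cdot\omega\ne0\,\big\}>0 .
\end{equation}
For $1<q<2$, every perturbation with zero average and $g\in L^q$ preserves stability if and only if $(D_q)$ holds. For $q>2$ this never happens. For almost every $\omega$ with $n\ge2$, the critical exponent is
\[
1+\min\Big\{1,\frac1{\beta(n-1)}\Big\},
\]
so there is a transition at $\beta(n-1)=1$. The case $q=2$ is also decided, unless the Diophantine exponent of $\omega$ is exactly $1/\beta$. These statements form Corollary~\ref{cor:sharp}. The sufficiency comes from Theorem~\ref{thm:main}, which replaces $g$ in the time-changed Gronwall bound of \cite{Wu1} by an averaged one-sided rate.

The exponent $2$ is familiar from linear problems. It appears in the Hartman--Wintner theorem \cite{HW}, where the eigenvalues have distinct real parts, and for Schr\"odinger equations with random decaying potentials \cite{KU,KLS}, which are the closest precedents for Theorem~\ref{thm:osc}. It also appears in stochastic approximation with Markov noise \cite{BMP}, where a Poisson equation is assumed to have regular solutions. Here small divisors can prevent that. Averaging for L\'evy-driven rotations under a small perturbation of size $\varepsilon$ is studied in \cite{HR,HC}, on time intervals of order $1/\varepsilon$. To the best of our knowledge, neither the criterion $(D_q)$ nor the dependence of the critical exponent on $\beta$ has been found before.

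The proofs borrow several known devices: smoothing by a single jump (compare \cite{NS}), replacement of random variables one at a time in the manner of Lindeberg, Hedberg's maximal function estimate \cite{Hedberg}, almost supermartingales \cite{RS}, and the corrected test functions used for small-noise Lyapunov exponents \cite{APW}.

\section{Preliminaries}

This section fixes the setting and collects the facts used later. Throughout, $A$ is neutrally stable and has a nonzero imaginary eigenvalue. By the real Jordan form and Lyapunov's theorem, there are linear coordinates $x=(x^0,z,x^-)$, with $z\in\mathbb{C}^n$ and $n\ge1$, in which
\[
Ax=(0,\,i\omega_1z_1,\dots,i\omega_nz_n,\,A_-x^-),\qquad \omega_l>0,\qquad \langle x^-,A_-x^-\rangle\le-\lambda|x^-|^2
\]
for some $\lambda>0$. The components $x^0$ and $x^-$ may be absent. The norm and inner product are Euclidean in these coordinates, so $\langle x,Ax\rangle\le0$ and $\|e^{At}\|\le1$ for $t\ge0$. For $\theta\in\mathbb{T}^n=(\mathbb{R}/2\pi\mathbb{Z})^n$, put
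\[
R_\theta x=(x^0,\,e^{i\theta_1}z_1,\dots,e^{i\theta_n}z_n,\,0).
\]
Then $R_\theta R_\vartheta=R_{\theta+\vartheta}$, $R_\theta^T=R_{-\theta}$, and for $t\ge0$,
\begin{equation}\label{rot}
e^{At}R_\theta=R_{\theta+t\omega},\qquad \|e^{At}-R_{t\omega}\|\le e^{-\lambda t},\qquad \|R_\theta-R_\vartheta\|\le|\theta-\vartheta| .
\end{equation}
Let $\KK$ be the closure of $\{t\omega:t\in\mathbb{R}\}$ in $\mathbb{T}^n$, with Haar probability measure $\dd\theta$. The integral $\int_\KK e^{ik\cdot\theta}\dd\theta$ equals $1$ if $k\cdot\omega=0$ and $0$ otherwise.

\begin{defn}
A Borel function $f:[0,\infty)\times\mathbb{R}^d\to\mathbb{R}^d$ has \emph{gain} $g$ if $g$ is locally integrable and
\[
f(s,0)=0,\qquad |f(s,x)-f(s,y)|\le g(s)|x-y|\quad\text{for all }s,x,y.
\]
Its \emph{average} and its \emph{averaged rate} are
\begin{equation}\label{avg}
\bar f(s,x)=\int_\KK R_{-\theta}f(s,R_\theta x)\,\dd\theta,\qquad
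\mu_f(s)=\sup_{x=R_0x\ne0}\frac{\langle x,\bar f(s,x)\rangle}{|x|^2}.
\end{equation}
\end{defn}

Note that $|\mu_f|\le g$, and that $\bar f=0$ implies $\mu_f=0$. If $f$ has a gain, Picard iteration gives a unique continuous solution of Eq.~\eqref{sys}, path by path. The change-of-variable formula of \cite{Kobayashi} will be used in the form
\begin{equation}\label{cov}
\int_{U(r)}^{U(s)}h(t)\,\dd E_t=\int_r^sh(U(v))\,\dd v .
\end{equation}
For $r<s$, let $\Phi_{r,s}$ and $\Phi_{r,s-}$ be the solution maps of Eq.~\eqref{sys} from the calendar time $U(r)$ to the calendar times $U(s)$ and $U(s-)$, respectively.

\begin{lem}\label{lem:flow}
The maps $\Phi_{r,s}$ and $\Phi_{r,s-}$ fix $0$ and are determined by the jumps of $U$ in $(r,s]$ and in $(r,s)$, respectively. They satisfy $\Phi_{r,s}=e^{A(U(s)-U(s-))}\Phi_{r,s-}$. With $\gamma=\int_r^sg$, each has Lipschitz constant at most $e^\gamma$ and has the form $e^{At}+\eta$, where $t$ is the elapsed calendar time and $\Lip\eta\le e^\gamma-1$. In particular, $\Lip\eta\le2\gamma$ if $\gamma\le1$.
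\end{lem}

\begin{proof}
Variation of constants and Eq.~\eqref{cov} give
\[
\Phi_{r,s}(y)=e^{A(U(s)-U(r))}y+\int_r^se^{A(U(s)-U(v))}f(v,\Phi_{r,v}(y))\,\dd v .
\]
The claims for $\Phi_{r,s}$ follow from $\|e^{At}\|\le1$ and Gronwall's inequality. The rest holds because $\Phi_{r,s-}=\lim_{v\uparrow s}\Phi_{r,v}$ and $E$ is constant on $[U(s-),U(s)]$.
\end{proof}

A random variable $J$ is \emph{Pareto above $S>0$} if it has density $\beta S^\beta x^{-1-\beta}$ on $(S,\infty)$. For such a variable, integration by parts gives
\begin{equation}\label{ibp}
|\EE h'(J)|\le 2\|h\|_\infty/S
\end{equation}
whenever $h$ is bounded with a bounded continuous derivative.

\begin{lem}\label{lem:jump}
Let $J$ and $S$ be the largest and second largest jumps of $U$ in a fixed interval of length $T$. Given the time of the largest jump and the times and sizes of all other jumps, $J$ is Pareto above $S$. For every $a>0$, $\EE S^{-a}=C_{a,\beta}T^{-a/\beta}$ with $C_{a,\beta}<\infty$.
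\end{lem}

\begin{proof}
The L\'evy measure of $U$ is $\nu(\dd x)=\beta x^{-1-\beta}\dd x/\Gamma(1-\beta)$. By the series representation \cite{FK}, the ordered jumps are $(\Gamma(1-\beta)\Gamma_i/T)^{-1/\beta}$, placed at independent uniform times, where the $\Gamma_i$ are the arrival times of a unit Poisson process. Given $(\Gamma_i)_{i\ge2}$, the variable $\Gamma_1$ is uniform on $(0,\Gamma_2)$. Also $\Gamma_2$ has all positive moments.
\end{proof}

\begin{lem}\label{lem:approx}
\begin{enumerate}
\item[(1)] (Jackson, see \cite{Timan}) For every Lipschitz $F:\mathbb{T}^n\to\mathbb{R}$ and every integer $N\ge1$, there is a trigonometric polynomial $F_N$ of degree at most $N$ in each variable with $\|F-F_N\|_\infty\le C_n\Lip(F)/N$.
\item[(2)] (Bohr \cite{Bohr}) A finite sum $h(t)=\sum c_je^{i\xi_jt}$ with real frequencies $|\xi_j|\ge\xi>0$ has a primitive bounded by $\pi\|h\|_\infty/(2\xi)$.
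\end{enumerate}
\end{lem}

\begin{defn}
The trivial solution of Eq.~\eqref{sys} is called
\begin{enumerate}
\item[(1)] stable in probability if $\PP(\sup_{t\ge0}|X(t)|>\varepsilon)\to0$ as $x_0\to0$, for every $\varepsilon>0$;
\item[(2)] $p$th moment stable if $\EE\sup_{t\ge0}|X(t)|^p\le C|x_0|^p$ for all $x_0$;
\item[(3)] $p$th moment asymptotically stable if $\sup_{x_0\neq0}\EE|X(t)|^p/|x_0|^p$ is finite and tends to $0$ as $t\to\infty$.
\end{enumerate}
\end{defn}

\noindent\textbf{Notation:} $(\mathcal F_s)$ is the natural filtration of $U$, and $\|g\|_q$ is the norm in $L^q(0,\infty)$. Constants $C$ and $c$ may depend on $A$, $\beta$ and the exponents in use. For $\kappa>0$, write
\[
w(v)=\min\{1,v^{-\kappa}\},\qquad \Lambda(r,s)=w(s-r)+\int_r^sw(s-v)g(v)\,\dd v .
\]

\section{Stability analysis of neutrally stable time-changed systems}

Three lemmas come before the stability theorems. The first shows that one long pause of the clock nearly equidistributes the phases.

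\begin{lem}\label{lem:equi}
Let $0<\kappa<1/\beta$ and assume $(D_{1+\kappa})$. If $J$ is Pareto above $S$ and $F:\mathbb{T}^n\to\mathbb{R}$ is Lipschitz, then
\[
\Big|\EE F(J\omega)-\int_\KK F\,\dd\theta\Big|\le C\Lip(F)\,S^{-\beta\kappa}.
\]
\end{lem}

\begin{proof}
Put $\tau=1/(\beta\kappa)>1$. The hypothesis says that $|k\cdot\omega|\ge c|k|^{-\tau}$ whenever $k\cdot\omega\ne0$. Write $\Delta(F)$ for the difference to be estimated. We may assume that $\Lip F\le1$ and $\|F\|_\infty\le C$, and then that $S\ge1$.

Let $Q$ be a trigonometric polynomial of degree at most $N$. All frequencies of $t\mapsto Q(t\omega)-\int_\KK Q\,\dd\theta$ have modulus at least $cN^{-\tau}$. Lemma~\ref{lem:approx}(2) and Eq.~\eqref{ibp} give
\[
|\Delta(Q)|\le CN^\tau\|Q\|_\infty/S .
\]
Choose $m$ with $2^m\le S^{1/\tau}<2^{m+1}$. By Lemma~\ref{lem:approx}(1),
\[
F=F_1+\sum_{i=1}^m(F_{2^i}-F_{2^{i-1}})+(F-F_{2^m}),
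\]
where $\|F_1\|_\infty\le C$, the $i$th summand is bounded by $C2^{-i}$, and the last term is bounded by $C2^{-m}$. Hence
\[
|\Delta(F)|\le \frac CS\sum_{i=0}^m2^{i(\tau-1)}+C2^{-m}\le CS^{-1/\tau}.\qedhere
\]
\end{proof}

The second lemma carries this over to the perturbed system. Large jumps are replaced by uniform rotations, starting with the oldest. Once one jump has been replaced, rotation invariance means that the next one is felt only through the perturbation accumulated between the two. This gives the small factor that leads to the sharp exponent.

\begin{lem}\label{lem:mix}
Let $0<\kappa<1/\beta$, assume $(D_{1+\kappa})$, and let $f$ have gain $g$. Let $\varphi:\mathbb{R}^d\to\mathbb{R}$ be Lipschitz with $\int_\KK\varphi(R_\theta x)\,\dd\theta=0$ for every $x$. If $r<s$ and $\int_r^sg\le1$, then
\[
|\EE\varphi(\Phi_{r,s}(y))|\le C\Lip(\varphi)\,|y|\,\Lambda(r,s).
\]
\end{lem}

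\begin{proof}
Assume $\Lip\varphi\le1$. Since $\varphi(0)=0$, the left side is at most $e|y|$, which settles the case $s-r<2$. Otherwise, choose $N\ge0$ with $2^{N+1}\le s-r<2^{N+2}$.

For $0\le j\le N$, let $J_j$ and $S_j$ be the largest and second largest jumps of $U$ in $(s-2^{j+1},s-2^j]$, and let $\sigma_j$ be the time of $J_j$. Let $\mathcal H$ be generated by the $\sigma_j$ and by the times and sizes of all jumps other than $J_0,\dots,J_N$. The intervals are disjoint. By Lemma~\ref{lem:jump}, given $\mathcal H$ the $J_j$ are independent and Pareto above $S_j$, and
\begin{equation}\label{Sj}
\EE S_j^{-\beta\kappa}=C2^{-j\kappa}.
\end{equation}
Put $\sigma_{N+1}=r$, $\Psi_0=\Phi_{\sigma_0,s}$, and $\Psi_j=\Phi_{\sigma_j,\sigma_{j-1}-}$ for $1\le j\le N+1$. These maps are $\mathcal H$-measurable. With juxtaposition denoting composition,
\begin{equation}\label{word}
\Phi_{r,s}=\Psi_0B_0\Psi_1B_1\cdots\Psi_NB_N\Psi_{N+1},\qquad B_j=e^{AJ_j}.
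\end{equation}
By Lemma~\ref{lem:flow},
\[
\Psi_j=e^{At_j}+\eta_j,\qquad \eta_j(0)=0,\qquad \Lip\eta_j\le2\gamma_j,\qquad \gamma_j:=\int_{\max\{r,\,s-2^{j+1}\}}^sg .
\]
Any string of consecutive factors in Eq.~\eqref{word} fixes $0$ and has Lipschitz constant at most $e$. This remains true if the $B_j$ are replaced by other linear contractions.

Let $\Theta_0,\dots,\Theta_N$ be uniform on $\KK$, independent of each other and of $U$. Let $m_j$ be the conditional expectation, given $\mathcal H$, of $\varphi(\Psi_0B_0\cdots B_N\Psi_{N+1}y)$ after $B_i$ has been replaced by $R_{\Theta_i}$ for all $i\ge j$. The quantity to be estimated is $\EE m_{N+1}$. To compare $m_{j+1}$ with $m_j$, condition further on all factors $B_i$ with $i\ne j,j+1$, and put $H=\varphi\circ\Psi_0B_0\cdots B_{j-1}\Psi_j$. Then $\Lip H\le e$.

First let $j=N$ and $y'=\Psi_{N+1}y$. By Eq.~\eqref{rot}, replacing $e^{AJ_N}$ by $R_{J_N\omega}$ changes $H(e^{AJ_N}y')$ by at most $C|y|e^{-\lambda S_N}$. The function $\vartheta\mapsto H(R_\vartheta y')$ has Lipschitz constant at most $C|y|$. Since $e^{-\lambda S}\le CS^{-\beta\kappa}$, Lemma~\ref{lem:equi} gives
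\begin{equation}\label{mN}
|m_{N+1}-m_N|\le C|y|S_N^{-\beta\kappa}.
\end{equation}

Next let $j<N$. In both $m_{j+1}$ and $m_j$, the factor $B_{j+1}$ is $R_{\Theta_{j+1}}$. Let $y'$ be the vector on which it acts, so that $|y'|\le e|y|$. Writing $t=t_{j+1}$ and $\eta=\eta_{j+1}$, we must compare the expectations of $F(e^{AJ_j})$ and $F(R_{\Theta_j})$, where
\[
F(B)=\int_\KK H\big(BR_{\theta+t\omega}y'+B\eta(R_\theta y')\big)\,\dd\theta .
\]
The matrices $e^{AJ_j}$ and $R_{J_j\omega}$ agree on $R_{\theta+t\omega}y'$. Therefore
\[
|F(e^{AJ_j})-F(R_{J_j\omega})|\le C|y|\gamma_{j+1}e^{-\lambda S_j}.
\]
For $\vartheta\in\KK$, the substitution $\theta\mapsto\theta-\vartheta$ shows that $F(R_\vartheta)=\widetilde F(\vartheta)$, where
\[
\widetilde F(\vartheta)=\int_\KK H\big(R_{\theta+t\omega}y'+R_\vartheta\,\eta(R_{\theta-\vartheta}y')\big)\,\dd\theta .
\]
This formula defines $\widetilde F$ on all of $\mathbb{T}^n$, and $\vartheta$ occurs only in the term containing $\eta$. Thus $\Lip\widetilde F\le C|y|\gamma_{j+1}$. Applying Lemma~\ref{lem:equi} to $\widetilde F$ gives
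\begin{equation}\label{mj}
|m_{j+1}-m_j|\le C|y|\gamma_{j+1}S_j^{-\beta\kappa}.
\end{equation}

Finally, $\int_\KK\varphi(e^{At_0}R_\theta x)\,\dd\theta=0$ for every $x$, so only $\eta_0$ contributes to $m_0$, and $|m_0|\le C|y|\gamma_0$. Combining this with Eqs.~\eqref{Sj}, \eqref{mN} and \eqref{mj} yields
\[
|\EE m_{N+1}|\le C|y|\Big(2^{-N\kappa}+\sum_{j=0}^N2^{-j\kappa}\gamma_j\Big).
\]
Here $2^{-N\kappa}\le Cw(s-r)$. Moreover, the sum of $2^{-j\kappa}$ over those $j\ge0$ with $2^{j+1}\ge s-v$ is at most $Cw(s-v)$. So the bracket is at most $C\Lambda(r,s)$.
\end{proof}

The third lemma turns such an estimate into a bound for all time. It plays the role of Gronwall's inequality.

\begin{lem}\label{lem:gron}
Assume that either $0<\kappa<1$ and $q=1+\kappa$, or $\kappa>1$ and $q=2$. Let $f$ have a gain $g\in L^q$ with $g>0$ and $\int_0^\infty g=\infty$. Let $\mu$ be measurable with $|\mu|\le g$, and put $M(s)=\int_0^s\mu$. Let $p\ge2$, or let $p\le-2$ and $A$ be skew-symmetric. Suppose that
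\begin{equation}\label{defu}
u(s,x)=p|x|^{p-2}\big(\langle x,f(s,x)\rangle-\mu(s)|x|^2\big)
\end{equation}
satisfies
\begin{equation}\label{hyp}
\EE u(s,\Phi_{r,s}(y))\le C_0|y|^pg(s)\Lambda(r,s)\qquad\text{whenever }y\ne0,\ r<s,\ \int_r^sg\le1 .
\end{equation}
Then for $x_0\ne0$ and $a>0$, the process $V(t)=e^{-pM(E_t)}|X(t)|^p$ satisfies
\[
\PP\Big(\sup_{t\ge0}V(t)>a|x_0|^p\Big)\le C_1/a,
\]
where $C_1$ depends only on $C_0$, $p$, $\kappa$ and $\|g\|_q$.
\end{lem}

\begin{proof}
The function $G(s)=\int_0^sg$ is a homeomorphism of $[0,\infty)$. Put
\[
\rho(r)=\int_r^{G^{-1}(G(r)+1)}w(s-r)g(s)\,\dd s,\qquad I=\int_0^\infty g(r)\rho(r)\,\dd r .
\]
We claim that $I\le C\|g\|_q^q$. For $\kappa>1$ this is Young's inequality, since $w\in L^1$. For $\kappa<1$ we follow \cite{Hedberg}. Let $g^*$ be the Hardy--Littlewood maximal function of $g$. Splitting the integral at $s=r+h$ gives $\rho(r)\le Ch^{1-\kappa}g^*(r)+h^{-\kappa}$. The choice $h=1/g^*(r)$ gives $\rho\le C(g^*)^{q-1}$ almost everywhere. The claim follows from H\"older's inequality and the maximal theorem.

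Next, a change of variables shows that
\[
\int_0^1\sum_{j\ge0}\rho(G^{-1}(\xi+j))\,\dd\xi=I .
\]
Hence there is $\xi\in[0,1]$ for which the deterministic times $s_j=G^{-1}(\xi+j)$ satisfy $\sum_j\rho(s_j)\le I$. By Fubini's theorem,
\[
c_j:=\int_{s_j}^{s_{j+1}}g(s)\Lambda(s_j,s)\,\dd s\le\rho(s_j)+\int_{s_j}^{s_{j+1}}g\rho,\qquad\text{so}\qquad\sum_jc_j\le2I .
\]

The paths of $X$ are continuous and of locally finite variation. If $A$ is skew-symmetric they avoid $0$, since $\dd|X|^2\ge-2g(E_t)|X|^2\dd E_t$. In both cases $p\langle x,Ax\rangle\le0$, so the chain rule gives
\begin{equation}\label{dV}
\dd V(t)\le e^{-pM(E_t)}u(E_t,X(t))\,\dd E_t\le2|p|g(E_t)V(t)\,\dd E_t .
\end{equation}
Let $Z_j=V(U(s_j))$. By Eq.~\eqref{dV}, $V\le e^{2|p|}|x_0|^p$ on $[0,U(s_0)]$, and $V\le e^{2|p|}Z_j$ on $[U(s_j),U(s_{j+1})]$. By Eqs.~\eqref{cov} and \eqref{dV},
\[
Z_{j+1}\le Z_j+\int_{s_j}^{s_{j+1}}e^{-pM(s)}u\big(s,\Phi_{s_j,s}(X(U(s_j)))\big)\,\dd s .
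\]
Here $X(U(s_j))$ is $\mathcal F_{s_j}$-measurable, $\Phi_{s_j,s}$ is independent of $\mathcal F_{s_j}$, and $|M(s)-M(s_j)|\le1$. With $C_2=e^{|p|}C_0$, Eq.~\eqref{hyp} gives
\[
\EE[Z_{j+1}\mid\mathcal F_{s_j}]\le(1+C_2c_j)Z_j .
\]
Thus $Z_j\prod_{i<j}(1+C_2c_i)^{-1}$ is a nonnegative supermartingale, and $\prod_i(1+C_2c_i)\le e^{2C_2I}$. The maximal inequality for nonnegative supermartingales completes the proof.
\end{proof}

With these lemmas in hand, consider first system \eqref{sys} with a general Lipschitz perturbation.

\begin{thm}\label{thm:main}
Let $A$ be as in Section 2. Assume that either $1<q<2$ and $(D_q)$ holds, or $q=2$ and $(D_{q'})$ holds for some $q'>2$. Let $f$ have a gain $g\in L^q$. Then for every $x_0$ there is a random variable $\Xi$ such that, almost surely,
\begin{equation}\label{mainbound}
|X(t)|\le\Xi\,|x_0|\exp\Big(\int_0^{E_t}\mu_f(s)\,\dd s\Big)\qquad\text{for all }t\ge0 .
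\end{equation}
For every $p>0$, $\EE\,\Xi^p$ is finite and bounded independently of $x_0$.
\end{thm}

\begin{proof}
If $q<2$, put $\kappa=q-1$. If $q=2$, note that $(D_{q'})$ becomes weaker as $q'$ decreases, so we may assume $\kappa:=q'-1\in(1,1/\beta)$. After adding $(1+s)^{-1}$ to $g$, we may also assume that $g>0$ and $\int_0^\infty g=\infty$.

Fix $p\ge2$ and define $u$ by Eq.~\eqref{defu} with $\mu=\mu_f$. By Eq.~\eqref{avg},
\[
\bar u(s,x):=\int_\KK u(s,R_\theta x)\,\dd\theta
=p|R_0x|^{p-2}\big(\langle R_0x,\bar f(s,R_0x)\rangle-\mu_f(s)|R_0x|^2\big)\le0 .
\]
Fix $s$ and $y\ne0$. Let $\chi$ be a smooth compactly supported function on $[0,\infty)$ that equals $1$ on $[0,e]$, and put
\[
\varphi(x)=\chi(|x|/|y|)\,\big(u(s,x)-\bar u(s,x)\big).
\]
Then $\Lip\varphi\le Cg(s)|y|^{p-1}$. For $\theta\in\KK$ we have $|R_\theta x|=|R_0x|$ and $\bar u(s,R_\theta x)=\bar u(s,x)$, so $\int_\KK\varphi(R_\theta x)\,\dd\theta=0$.

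If $\int_r^sg\le1$, then $|\Phi_{r,s}(y)|\le e|y|$, and hence $u(s,\Phi_{r,s}(y))\le\varphi(\Phi_{r,s}(y))$. Lemma~\ref{lem:mix} now gives Eq.~\eqref{hyp}. For $x_0\neq0$, let $\Xi=\sup_t|X(t)|e^{-M(E_t)}/|x_0|$. By Lemma~\ref{lem:gron}, $\PP(\Xi>a)\le C_1a^{-p}$ with $C_1$ independent of $x_0$. Since $p\ge2$ is arbitrary, the theorem follows.
\end{proof}

\begin{corl}\label{cor:stab}
Under the assumptions of Theorem~\ref{thm:main}, let $M(s)=\int_0^s\mu_f$.
\begin{enumerate}
\item[(1)] If $M$ is bounded above, in particular if $\bar f=0$, the trivial solution is $p$th moment stable for every $p>0$, and hence stable in probability.
\item[(2)] If $M(s)\to-\infty$, then in addition $X(t)\to0$ almost surely, and the trivial solution is $p$th moment asymptotically stable for every $p>0$.
\end{enumerate}
\end{corl}

\begin{proof}
Part (1) and the almost sure convergence follow from Eq.~\eqref{mainbound}, since $E_t\to\infty$. In case (2),
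\[
\EE|X(t)|^p\le|x_0|^p\big(\EE\,\Xi^{2p}\big)^{1/2}\big(\EE e^{2pM(E_t)}\big)^{1/2},
\]
and the last factor tends to $0$ by bounded convergence.
\end{proof}

\begin{rem}
The damping may be much weaker than the perturbation it controls. Let $q$ be as in Theorem~\ref{thm:main}, and let $f(s,x)=-x/(1+s)+f_1(s,x)$, where $\bar f_1=0$ and $f_1$ has gain $(1+s)^{-a}$ with $1/q<a<1$. Gronwall's inequality allows growth like $\exp(CE_t^{1-a})$. Theorem~\ref{thm:main} gives $|X(t)|\le\Xi|x_0|/(1+E_t)$.
\end{rem}

The next theorem shows that the arithmetic condition and the restriction $q\le2$ are both necessary. The perturbation biases one slowly mixing combination of the phases and uses that bias to increase the amplitude.

\begin{thm}\label{thm:unst}
Let $A$ be as in Section 2 and let $q>1$. Suppose that $q>2$ or that $(D_q)$ fails. Then there is a function $f$ with $\bar f=0$ and with a gain in $L^q$ such that $|X(t)|\to\infty$ almost surely, for every $x_0$ in a nonempty open cone. In particular, the trivial solution is not stable in probability.
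\end{thm}

\begin{proof}
For $z\neq0$, put
\[
\zeta(z)=\min\Big\{1,\big(4\sqrt n\,\min_l|z_l|/|z|-1\big)_+\Big\}.
\]
Then $\zeta=1$ on the cone $\mathcal C=\{x:\min_l|z_l|>|z|/(2\sqrt n)\}$. For $k\in\mathbb{Z}^n$ with $k\cdot\omega>0$, let $\psi=\sum_lk_l\arg z_l$. Define a vector field $h_k$ whose $x^0$ and $x^-$ components vanish and whose $z_l$ component is
\[
\zeta(z)\,z_l\Big(\frac{\cos\psi}{|k|}-i\,\frac{k_l}{|k|^2}\sin\psi\Big),
\]
with $h_k=0$ where some $z_l=0$. Clearly $|h_k(x)|\le|x|/|k|$. Where $\zeta\ne0$, we have $|\nabla\psi|\le C|k|/|z|$, and $|\nabla\zeta|\le C/|z|$ almost everywhere. So $\Lip h_k\le C$, uniformly in $k$. Conjugation by $R_\theta$ replaces $\psi$ by $\psi+k\cdot\theta$, so the average of $h_k$ is zero.

Put $\alpha=\pi\beta/2$ and $c_0=\frac14\cos\alpha>0$. Given vectors $k_j$ with $\delta_j=k_j\cdot\omega>0$ and numbers $\varepsilon_j\in(0,c_0]$, for $j\ge1$, set
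\[
g_j=\varepsilon_j\delta_j^\beta,\qquad T_j=j^2|k_j|\varepsilon_j^{-2}\delta_j^{-\beta}.
\]
Since $\delta_j\le|\omega||k_j|$, we have $\sum_jT_j=\infty$. Divide $[0,\infty)$ into consecutive stages of lengths $T_j$, and let $f(s,x)=g_jh_{k_j}(x)$ on stage $j$. Then $\bar f=0$, and $f$ has a gain in $L^q$ provided that
\begin{equation}\label{cost}
\sum_jg_j^qT_j=\sum_jj^2\,\varepsilon_j^{\,q-2}\,|k_j|\,\delta_j^{\beta(q-1)}<\infty .
\end{equation}
If $q>2$, keep $k_j$ fixed and take $\varepsilon_j=c_02^{-j}$. If $(D_q)$ fails, take $\varepsilon_j=c_0$ and choose $k_j$ with $|k_j|\delta_j^{\beta(q-1)}\le2^{-j}$. In both cases Eq.~\eqref{cost} holds. The rest of the proof applies to any choice of $k_j$ and $\varepsilon_j$.

Let $x_0\in\mathcal C$. All the $|z_l|$ have the same logarithmic differential, so the solution stays in $\mathcal C$. Consider stage $j$ and drop the index from $k_j,\delta_j,\varepsilon_j$. Observe $X(U(s))$, and let $v$ be $\delta^\beta$ times the value of $s$ measured from the start of the stage. Thus $0\le v\le v_j:=j^2|k|/\varepsilon^2$. By Eq.~\eqref{cov} and self-similarity,
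\[
\dd\psi=\dd\widetilde U(v)-\varepsilon\sin\psi\,\dd v,\qquad \dd\log|z|=\frac\varepsilon{|k|}\cos\psi\,\dd v,
\]
where $\widetilde U$ is a copy of $U$ independent of the earlier stages. The generator of $\psi$ is
\[
\mathcal G\phi(\psi)=\int_0^\infty\big(\phi(\psi+x)-\phi(\psi)\big)\nu(\dd x)-\varepsilon\sin\psi\,\phi'(\psi).
\]
For $m>0$ we have $\int(e^{imx}-1)\nu(\dd x)=-m^\beta e^{-i\alpha}$. So the integral term maps $\cos(m\psi+a)$ to $-m^\beta\cos(m\psi+a-\alpha)$. For
\[
\phi(\psi)=\cos(\psi+\alpha)-\varepsilon2^{-1-\beta}\cos(2\psi+2\alpha),
\]
the identity $2\sin\psi\sin(\psi+\alpha)=\cos\alpha-\cos(2\psi+\alpha)$ gives
\[
\mathcal G\phi=-\cos\psi+\frac\varepsilon2\cos\alpha-\varepsilon^22^{-\beta}\sin\psi\sin(2\psi+2\alpha)\ge-\cos\psi+c_0\varepsilon .
\]
The process $N_v=\phi(\psi_v)-\phi(\psi_0)-\int_0^v\mathcal G\phi(\psi_{v'})\,\dd v'$ is a martingale. It satisfies $\EE N_v^2\le Cv$, because $\phi$ and $\phi'$ are bounded by $2$ and $\int\min\{1,x^2\}\nu(\dd x)<\infty$. Since $4\varepsilon\le1$,
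\begin{equation}\label{growth}
\log|z_v|-\log|z_0|\ge\frac{c_0\varepsilon^2v}{|k|}+\frac\varepsilon{|k|}N_v-1 ,
\end{equation}
where $z_v$ denotes the value of $z$ at time $v$. By Doob's inequality,
\[
\PP\Big(\sup_{v\le v_j}\frac\varepsilon{|k|}|N_v|>\frac{c_0j^2}2\Big)\le\frac{C\varepsilon^2v_j}{|k|^2j^4}\le\frac C{j^2}.
\]
Apply the Borel--Cantelli lemma and Eq.~\eqref{growth}. Almost surely, for all large $j$, $\log|z|$ gains at least $c_0j^2/2-1$ over stage $j$, and during that stage it never falls more than $c_0j^2/2+1$ below its starting value. The accumulated gain is at least of order $j^3$, so $|z|\to\infty$ along the times $U(s)$. Since $|z|$ is constant wherever $E$ is constant, $|X(t)|\to\infty$.
\end{proof}

Call $A$ \emph{$L^q$-robust} if the trivial solution of Eq.~\eqref{sys} is stable in probability for every $f$ with $\bar f=0$ and with a gain in $L^q$. Let $\tau_0\in[0,\infty]$ be the Diophantine exponent of $\omega$, that is, the infimum of those $\tau\ge0$ for which $|k|^\tau|k\cdot\omega|$ is bounded away from zero on $\{k\in\mathbb{Z}^n:k\cdot\omega\ne0\}$.

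\begin{corl}\label{cor:sharp}
Let $A$ be neutrally stable with a nonzero imaginary eigenvalue.
\begin{enumerate}
\item[(1)] For $1<q<2$, $A$ is $L^q$-robust if and only if $(D_q)$ holds.
\item[(2)] For $q=2$, condition $(D_2)$ is necessary, and $(D_{q'})$ for some $q'>2$ is sufficient.
\item[(3)] For $q>2$, $A$ is not $L^q$-robust.
\end{enumerate}
Consequently, $A$ is $L^q$-robust for $1<q<q^*$ and is not for $q>q^*$, where
\[
q^*=1+\min\Big\{1,\frac1{\beta\tau_0}\Big\}.
\]
\end{corl}

\begin{proof}
Parts (1)--(3) combine Corollary~\ref{cor:stab} and Theorem~\ref{thm:unst}. For the last statement, $(D_q)$ holds when $\beta(q-1)\tau_0<1$ and fails when $\beta(q-1)\tau_0>1$.
\end{proof}

\begin{rem}
Commensurate frequencies give $q^*=2$, and Liouville frequencies ($\tau_0=\infty$) give $q^*=1$. For almost every $\omega$, Dirichlet's theorem and the Borel--Cantelli lemma give $\tau_0=n-1$.

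As an example, take $\omega=(1,\sqrt2,\sqrt3,\sqrt6)$. For $k\neq0$, the product of the four conjugates of $k\cdot\omega$ is a nonzero integer. Hence $|k\cdot\omega|\ge c|k|^{-3}$, and the exponent $3$ is optimal by Dirichlet's theorem. Among exponents $q>1$, the matrix $A$ is therefore $L^q$-robust exactly for $q\le5/3$ when $\beta=1/2$, and exactly for $q\le2$ when $\beta<1/3$.

The only case not decided by Corollary~\ref{cor:sharp} is $q=2$ when $\tau_0=1/\beta$ and $(D_2)$ holds. There $w$ just fails to be integrable, and the question is left open.
\end{rem}

\begin{rem}
The Lipschitz gain cannot be replaced by the growth bound $|f(s,x)|\le g(s)|x|$ used in \cite{Wu1}. In the proof of Theorem~\ref{thm:unst}, take $k_j=(2^j,0,\dots,0)$ and $\varepsilon_j=c_0$. On stage $j$, $|f(s,x)|\le(g_j/|k_j|)|x|$, and
\[
\sum_j(g_j/|k_j|)^qT_j=C\sum_jj^22^{-j(1-\beta)(q-1)}<\infty\qquad\text{for every }q>1 .
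\]
So under the growth bound alone no exponent $q>1$ suffices, whatever the frequencies.
\end{rem}

Finally, consider linear oscillators on which a potential force and a friction act through the clock $E_t$:
\begin{equation}\label{osc}
\left\{\begin{aligned}
\dd X_1&=X_2\,\dd t,\\
\dd X_2&=-\Omega^2X_1\,\dd t-\big(\nabla W(E_t,X_1)+b(E_t)X_2\big)\,\dd E_t .
\end{aligned}\right.
\end{equation}
Here $X_1,X_2\in\mathbb{R}^n$, $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$, and the scalar function $b$ may change sign. This is system \eqref{sys} in the coordinates $z=x_2+i\Omega x_1$, in which $A$ is skew-symmetric and $|x|^2=|\Omega x_1|^2+|x_2|^2$. For this class the arithmetic obstruction disappears, and the estimate becomes two-sided.

\begin{thm}\label{thm:osc}
Let $\omega_1,\dots,\omega_n>0$ be arbitrary. Suppose that $W(s,\cdot)$ is $C^1$, that $\nabla W$ has a gain in $L^2$, and that $b\in L^2$. Then for every $x_0\ne0$ there is a random variable $\Xi\ge1$, with each moment bounded independently of $x_0$, such that almost surely the solution of Eq.~\eqref{osc} satisfies
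\begin{equation}\label{two}
\Xi^{-1}\le\frac{|X(t)|}{|x_0|}\exp\Big(\frac12\int_0^{E_t}b(s)\,\dd s\Big)\le\Xi\qquad\text{for all }t\ge0 .
\end{equation}
In particular, the trivial solution is stable in probability if and only if $\int_0^sb$ is bounded below, and $X(t)\to0$ almost surely if and only if $\int_0^sb\to+\infty$.
\end{thm}

\begin{proof}
Assume $W(s,0)=0$, and put $f(s,x)=(0,-\nabla W(s,x_1)-b(s)x_2)$. Choose $g\in L^2$ that is a gain for both $f$ and $\nabla W$, with $g\ge|b|+(1+s)^{-1}$. We verify Eq.~\eqref{hyp} for $\mu=-b/2$, $\kappa=1/\beta>1$, and every $p$ with $|p|\ge2$.

Let $H(s,x)=-W(s,x_1)-\frac12b(s)\,x_1\cdot x_2$. Then
\[
\langle x,f(s,x)\rangle-\mu(s)|x|^2=-x_2\cdot\nabla W(s,x_1)-\frac{b(s)}2\big(|x_2|^2-|\Omega x_1|^2\big)=\frac{\dd}{\dd t}\Big|_{t=0}H(s,e^{At}x).
\]
Fix $s$ and $y\ne0$. Let $\chi$ be smooth, compactly supported in $(0,\infty)$, and equal to $1$ on $[1/e,e]$. Put
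\[
\varphi(x)=\chi(|x|/|y|)\,u(s,x),\qquad \widetilde H(x)=p\,\chi(|x|/|y|)\,|x|^{p-2}H(s,x).
\]
Both functions have Lipschitz constant at most $\ell:=Cg(s)|y|^{p-1}$. Since $e^{At}$ preserves the norm, $\varphi(e^{At}x)=\frac{\dd}{\dd t}\widetilde H(e^{At}x)$.

Define $\varphi_T(x)=\EE\varphi(e^{AU(T)}x)$, so that $\varphi_T(0)=0$ and $\Lip\varphi_T\le\ell$. Write $U(T)=t_0+J$, where $J$ is the largest jump in $(0,T]$. Condition as in Lemma~\ref{lem:jump}, and apply Eq.~\eqref{ibp} to
\[
h(t)=\widetilde H(e^{A(t_0+t)}x)-\widetilde H(e^{A(t_0+t)}x'),\qquad\|h\|_\infty\le\ell|x-x'| .
\]
This gives $\Lip\varphi_T\le2\ell\,\EE S^{-1}=C\ell T^{-1/\beta}$. Hence $\Lip\varphi_T\le C\ell\,w(T)$.

Now let $\int_r^sg\le1$. Take a partition $r=v_0<\dots<v_m=s$, and put $Y_0=y$ and $Y_i=\Phi_{r,v_i}(y)$. By independence of increments,
\[
\EE\varphi_{s-v_i}(Y_i)=\EE\varphi_{s-v_{i+1}}\big(e^{A(U(v_{i+1})-U(v_i))}Y_i\big).
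\]
By Lemma~\ref{lem:flow}, the argument on the right differs from $Y_{i+1}$ by at most $2e|y|\int_{v_i}^{v_{i+1}}g$. Summing over $i$ and letting the mesh tend to zero yields
\[
|\EE\varphi(\Phi_{r,s}(y))|\le|\varphi_{s-r}(y)|+C\ell|y|\int_r^sw(s-v)g(v)\,\dd v\le C\ell|y|\Lambda(r,s).
\]
Since $A$ is skew-symmetric, $|y|/e\le|\Phi_{r,s}(y)|\le e|y|$. So $\varphi$ agrees with $u(s,\cdot)$ at this point, and Eq.~\eqref{hyp} follows.

Lemma~\ref{lem:gron} with large positive $p$ gives the upper bound in Eq.~\eqref{two}, and with large negative $p$ it gives the lower bound. The two equivalences follow because $E_t$ increases continuously from $0$ to $\infty$.
\end{proof}

\begin{rem}
The exponent $2$ is sharp for Eq.~\eqref{two}, even for one linear oscillator. Let $q>2$ and $n=1$, and take $k_j=2$ in the proof of Theorem~\ref{thm:unst}, so that $h_{k_j}(z)=\bar z/2$. Put $W=0$ and $b=-g_j$ on stage $j$, so that $b\in L^q$. Then $X(t)\exp(\frac12\int_0^{E_t}b)$ solves the unstable system constructed there, and its norm tends to infinity almost surely.
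\end{rem}

\end{document}
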